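# On the strong convergence of a generalized modified Krasnoselskii iterative process: counterexamples and a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Saddeek (Fixed Point Theory Appl. 2016:60) asserts that a generalized modified Krasnoselskii process converges strongly to a minimum norm solution. We show that it is false, so it has no proof at full strength. Under all its hypotheses, the process can stop at a different solution in $\mathbb R^2$. In $\ell^2$ it can fail to converge strongly even though the solution is unique.

We then give short proofs of two substitutes in uniformly convex and uniformly smooth spaces. Both concern bounded, demiclosed, potential mappings that satisfy a one-sided Lipschitz condition, with an invariant domain and a restricted step. If the potential is coercive, the original process is bounded and its weak cluster points are solutions. If solutions exist and satisfy Minty's inequality, a regularized process converges strongly to the minimum norm solution. We apply these results to pseudomonotone equations.

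**MSC:** 47H05; 47H10; 47J25

**Keywords:** Krasnoselskii iteration; potential mappings; minimum norm solutions; uniformly convex Banach spaces; counterexample

## 1 Introduction and preliminaries

Throughout, $X$ is a real uniformly convex Banach space with a Gateaux differentiable norm, $X^*$ is its dual, and $C\subset X$ is nonempty, closed and convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For $1<p<\infty$, the duality mapping $j=j_p:X\to X^*$ is the bijection determined by
$$\langle jx,x\rangle=\|x\|^p,\qquad \|jx\|=\|x\|^{p-1}.$$
In a Hilbert space, $j_2$ is the identity $I$, and $P_K$ denotes the metric projection onto a closed convex set $K$.

**Definition 1.1** A mapping $S:C\to X^*$ is called

(i) *bounded* if it maps bounded sets to bounded sets;

(ii) *demiclosed at $0$* if $x_n\rightharpoonup x$ and $Sx_n\to0$ imply $Sx=0$;

(iii) *coercive* if $\langle Sx,x\rangle\ge\rho(\|x\|)\|x\|$, where $\rho(t)\to\infty$ as $t\to\infty$;

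(iv) *potential* if there is $F:C\to\mathbb R$ with
$$F(y)-F(x)=\int_0^1\langle S(x+t(y-x)),y-x\rangle\,dt,\qquad x,y\in C;\tag{1.1}$$

(v) *bounded Lipschitz continuous* with constant $M$ if $\|Sx-Sy\|\le M(\|x\|+\|y\|)^{p-2}\|x-y\|$, where $p\ge2$;

(vi) *generalized strictly pseudocontractive* if there are bounded functions $r_i=r_i(x,y)\ge0$ with
$$\|Sx-Sy\|^p\le r_1\|jx-jy\|^p+r_2\|(j-S)x-(j-S)y\|^p;\tag{1.2}$$

(vii) *pseudomonotone* if it is bounded and if $x_n\rightharpoonup x$ and $\limsup\langle Sx_n,x_n-x\rangle\le0$ imply $\liminf\langle Sx_n,x_n-y\rangle\ge\langle Sx,x-y\rangle$ for all $y\in C$.

For $C=X$, condition (iv) is equivalent to the integral identity used as the definition in [1].

Saddeek and Ahmed [2] studied weak convergence of Krasnoselskii's iteration for potential mappings. To compute minimum norm fixed points, He and Zhu [3] used the boundary point function
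$$h(x)=\inf\{t\in[0,1]:tx\in C\},\qquad x\in C.$$
Saddeek combined these ideas, first in Hilbert spaces [4] and then in Banach spaces [1]. For $T:C\to X^*$, $\tau\in(0,1)$ and $x_0\in C$, the process of [1] is
$$jx_{n+1}=(1-\tau h(x_n))jx_n+\tau\big((1-\tau)jx_n+\tau Tx_n\big).\tag{1.3}$$
With $Sx=(h(x)+\tau-1)jx-\tau Tx$, it becomes
$$jx_{n+1}=jx_n-\tau Sx_n.\tag{1.4}$$
Put $Z=\{x\in C:Sx=0\}$. The main theorem of [1] is the following statement.

**Assertion A** ([1], Theorem 2.1) *Let the norm of $X$ be uniformly Gateaux differentiable, let $p\ge2$, and let $T$ be bounded Lipschitz continuous with constant $M$. Let $S$ be demiclosed at $0$, coercive, potential and bounded, and let it satisfy (1.2) with*
$$\sup_{x,y\in C}\big[r_1+(2-h(x))^pr_2\big]=(\lambda')^p<\infty.$$
*Suppose that $\langle jx-jy,x-y\rangle\ge\alpha\|x-y\|^p$, where*
$$\alpha=\sup_{x,y\in C}\Big[\|x-y\|+2\sup_{w\in C}\|w\|\Big]^{p-2}\|x-y\|^{2-p}.\tag{1.5}$$
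*If $\tau=\min\{1,1/(\lambda'M)\}$ and $\sum h(x_n)=\infty$, then (1.3) converges strongly to the minimum norm element $\bar x$ of $Z$, and $\langle j\bar x,z-\bar x\rangle\ge0$ for all $z\in Z$.*

Two points of interpretation arise. The statement in [1] refers for $\alpha$ to a formula that does not contain it, so we have given $\alpha$ the role it has in the proof there. Also, [1] writes $S_{h(x)}$ both for $S$ and for the mapping obtained by freezing the value of $h$. In our counterexamples $h\equiv1$ on $C$, so these two meanings agree.

**Assertion A is false** (Theorem 2.1), and we therefore cannot offer a simpler proof of it. Instead, Theorem 2.2 gives a valid conclusion about (1.4). Theorem 2.3 recovers the whole conclusion of Assertion A, at the price of a modified iteration and different hypotheses. No result of [1] is used.

For the positive results, including Lemmas 1.1–1.3, *we assume that $X$ is also uniformly smooth*, and we allow every $p\in(1,\infty)$. Then $j$ is uniformly continuous on bounded sets and is the derivative of the strictly convex function $\varphi(x)=\|x\|^p/p$ (see [5]). The Bregman distance
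$$D(y,x)=\varphi(y)-\varphi(x)-\langle jx,y-x\rangle$$
is nonnegative, and $D(x,y)+D(y,x)=\langle jx-jy,x-y\rangle$.

For $u\in X^*$, let $\Pi u$ be the unique minimizer of $\varphi-\langle u,\cdot\rangle$ on $C$. This is Alber's generalized projection [6]. It is the point of $C$ characterized by
$$\langle j\Pi u-u,\,w-\Pi u\rangle\ge0,\qquad w\in C.\tag{1.6}$$
In particular, $\Pi u=j^{-1}u$ whenever $j^{-1}u\in C$.

We shall use three hypotheses on a mapping $S:C\to X^*$ and a step $\tau>0$.

- **(H1)** $S$ is bounded and demiclosed at $0$, and has a potential $F$.
- **(H2)** For some $L>0$, $\langle Sx-Sy,x-y\rangle\le L\langle jx-jy,x-y\rangle$ for all $x,y\in C$.
- **(H3)** The mapping $G=j^{-1}(j-\tau S)$ sends $C$ into $C$.

Hypothesis (H1) is part of Assertion A. Hypothesis (H3) says only that (1.4), which reads $x_{n+1}=Gx_n$, is defined for every $x_0\in C$. Hypothesis (H2) replaces the assumptions on $M$, $r_1$, $r_2$ and $\alpha$ (see Remark 2.2).

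The first lemma is standard; for $p=2$ see Kamimura and Takahashi [7].

**Lemma 1.1** *If $\{y_n\}$ is bounded and $D(y_n,x_n)\to0$, then $\{x_n\}$ is bounded and $x_n-y_n\to0$.*

*Proof* With $q=p/(p-1)$,
$$D(y,x)=\Big[\tfrac1p\|y\|^p+\tfrac1q\|x\|^p-\|x\|^{p-1}\|y\|\Big]+\Big[\|x\|^{p-1}\|y\|-\langle jx,y\rangle\Big].$$
Both brackets are nonnegative, the first by Young's inequality. Hence both tend to $0$ at $(y_n,x_n)$, and the first shows that $\{x_n\}$ is bounded.

Every subsequence has a further subsequence on which $\|x_n\|\to s$ and $\|y_n\|\to t$. The equality case of Young's inequality gives $s=t$. If $s=0$, then $x_n-y_n\to0$ there. If $s>0$, the second bracket gives $\langle jx_n,x_n+y_n\rangle\to2s^p$. Then $\|x_n+y_n\|\to2s$, and uniform convexity gives $x_n-y_n\to0$. □

Both convergence theorems rest on the next inequality. It combines the three point argument of Chen and Teboulle [8] with the descent lemma for relatively smooth functions [9, 10].

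**Lemma 1.2** *Let $S$ have a potential $F$ and satisfy (H2). Let $x,z\in C$, $\gamma\in[0,1)$ and $y=\Pi((1-\gamma)jx-\tau Sx)$. Then*
$$\begin{aligned}&D(z,y)+\tau F(y)+(1-\gamma-\tau L)D(y,x)\\&\qquad\le(1-\gamma)D(z,x)+\tau F(x)-\tau\langle Sx,x-z\rangle+\gamma\big(\varphi(z)-\varphi(y)\big).\end{aligned}\tag{1.7}$$
*In particular, if (H3) holds and $\tau L\le1$, then*
$$D(x,Gx)+\tau F(Gx)\le\tau F(x),\qquad x\in C.\tag{1.8}$$

*Proof* Put $x_t=x+t(y-x)$. By (1.1) and (H2),
$$F(y)-F(x)-\langle Sx,y-x\rangle\le L\int_0^1\langle jx_t-jx,y-x\rangle\,dt=LD(y,x).$$
By the definition of $D$ and (1.6),
$$\begin{aligned}D(z,y)-(1-\gamma)\big[D(z,x)-D(y,x)\big]&=\gamma(\varphi(z)-\varphi(y))+\langle(1-\gamma)jx-jy,z-y\rangle\\&\le\gamma(\varphi(z)-\varphi(y))+\tau\langle Sx,z-y\rangle.\end{aligned}$$
Adding $\tau$ times the first inequality to the second gives (1.7). For (1.8), take $\gamma=0$ and $z=x$. □

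The last lemma is needed only to verify (H2) in Corollary 2.1 and Section 3. Its proof deduces convexity from the behavior of minimizing sequences of linear perturbations, an idea familiar from Asplund's work on Chebyshev sets [11].

**Lemma 1.3** *If $S:X\to X^*$ is potential and $\|Sx-Sy\|\le L\|jx-jy\|$ for all $x,y\in X$, then (H2) holds on $X$ with the same $L$.*

*Proof* Fix $L'>L$ and put $g=L'\varphi-F$. Since $S$ is continuous, $g$ is of class $C^1$ with $g'=L'j-S$, and
$$\|g'(y)-g'(x)\|\ge(L'-L)\|jy-jx\|.\tag{1.9}$$
By (1.1), $F(y)\le F(0)+\|S0\|\|y\|+L\varphi(y)$. Hence, for fixed $x$, the function $\psi=g-\langle g'(x),\cdot\rangle$ is bounded below.

By Ekeland's principle [12], a $C^1$ function bounded below on a Banach space has a minimizing sequence along which its derivative tends to $0$. Let $\{y_k\}$ be such a sequence for $\psi$. Then (1.9) gives $jy_k\to jx$. So $\{y_k\}$ is bounded and
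$$D(x,y_k)\le\langle jy_k-jx,y_k-x\rangle\to0.$$
By Lemma 1.1, $y_k\to x$. Thus $x$ minimizes $\psi$, that is,
$$g(y)\ge g(x)+\langle g'(x),y-x\rangle,\qquad y\in X.$$
Interchanging $x$ and $y$ and adding gives $\langle g'(x)-g'(y),x-y\rangle\ge0$. Now let $L'\downarrow L$. □

## 2 Main results

We begin with the counterexamples. Part (a) is elementary and already refutes Assertion A.

Part (b) uses Hundal's theorem [13]: *in $\ell^2$ there are a closed hyperplane $V$ through $0$, a closed convex cone $K_0$ with $V\cap K_0=\{0\}$, and a point $v_0\in V$ such that $(P_VP_{K_0})^nv_0$ converges to $0$ weakly but not strongly.* Bauschke and Tung ([14], Proposition 4.1 and Theorem 6.1) give a simpler construction. The idea of transferring this example to other iterations is taken from Bauschke, Matoušková and Reich [15].

**Theorem 2.1** *There are data satisfying all hypotheses of Assertion A, with $p=2$ and $S$ monotone, for each of the following situations.*

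(a) *$X=\mathbb R^2$, and $\{x_n\}$ converges to a point of $Z$ that does not have minimum norm.*

(b) *$X$ is a separable Hilbert space, $Z$ is a single point, and $\{x_n\}$ does not converge strongly.*

*Proof* Both examples come from one construction. Let $V$ be a closed subspace of a Hilbert space $W$. Let $K\subset W$ be closed and convex with $0\in K\subset B_r$, where $B_r$ is the closed ball of radius $r$ about $0$. In the Hilbert space $X=\mathbb R\times V$, set
$$C=\{1\}\times(V\cap B_r),\qquad P(s,v)=(1,P_VP_Kv),\qquad T=2P-I,\qquad\tau=1/\sqrt2.$$
Every point of $C$ has first coordinate $1$, so $h\equiv1$ on $C$. Therefore
$$S=\tau(I-T)=\sqrt2\,(I-P),$$
and this formula extends $S$ to all of $X$. The process (1.4) is $x_{n+1}=Px_n$. It stays in $C$, and $\sum h(x_n)=\infty$. We check the remaining hypotheses.

*The constants.* For $v,w\in V$,
$$\langle P_VP_Kv-P_VP_Kw,v-w\rangle=\langle P_Kv-P_Kw,v-w\rangle\ge\|P_Kv-P_Kw\|^2.$$
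Hence $\langle Px-Py,x-y\rangle\ge\|Px-Py\|^2$ on $X$. Expanding squares shows that $T$ and $I-P$ are nonexpansive. So we may take $M=1$, $r_1=2$ and $r_2=0$. Then $\lambda'=\sqrt2$ and $\tau=\min\{1,1/(\lambda'M)\}$. Formula (1.5) gives $\alpha=1$, which is valid for $j=I$.

*Boundedness and coercivity.* The mapping $S$ is Lipschitz, and $\langle Sx,x\rangle\ge\sqrt2\,(\|x\|-\sqrt{1+r^2})\|x\|$.

*Potentiality.* The gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ on $W$ is $I-P_K$. Hence $S$ is the gradient on $X$ of
$$F(s,v)=\big((s-1)^2+\operatorname{dist}(v,K)^2\big)/\sqrt2.$$

*Demiclosedness.* Since $P$ is nonexpansive, $S$ is monotone. If $u_n\rightharpoonup u$ and $Su_n\to0$, then $\langle Sy,y-u\rangle\ge0$ for all $y\in X$. Taking $y=u-tSu$, dividing by $t$ and letting $t\downarrow0$ gives $Su=0$.

(a) Take $W=V=\mathbb R$, $K=[-1,1]$, $r=2$ and $x_0=(1,2)$. Then $x_n=(1,1)$ for all $n\ge1$. But $Z=\{1\}\times[-1,1]$, whose minimum norm element is $(1,0)$.

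(b) Take $W=\ell^2$, with $V$, $K_0$ and $v_0$ from Hundal's theorem. Put $r=\|v_0\|$, $K=K_0\cap B_r$ and $x_0=(1,v_0)$. Since $\|P_{K_0}v\|\le\|v\|$, the projections $P_K$ and $P_{K_0}$ agree on $B_r$. Thus $x_n=(1,(P_VP_{K_0})^nv_0)$ converges weakly but not strongly to $(1,0)\in Z$.

If $(1,v)\in Z$, then $\|v\|=\|P_VP_Kv\|\le\|P_Kv\|\le\|v\|$. Equality forces $P_Kv\in V$, so $v=P_Kv\in V\cap K=\{0\}$. Hence $Z=\{(1,0)\}$. □

**Remark 2.1** The proof in [1] uses the symbol $\bar x$ both for an arbitrary weak cluster point and for the minimum norm solution. After its inequality (2.17), it also asserts that the numbers
$$c_n=2\tau h(x_n)\|jx_n\|\|x_{n+1}-\bar x\|$$
are summable. In example (a), with $\bar x=(1,0)$, we have $c_n=2$ for all $n\ge1$.

The energy argument in the first half of the proof in [1] can be retained in the following form.

**Theorem 2.2** *Let $X$ be uniformly convex and uniformly smooth. Assume (H1)–(H3) and $0<\tau\le1/L$. If $C$ is unbounded, assume that $F(x)\to\infty$ as $\|x\|\to\infty$ in $C$. Then, for every $x_0\in C$, the sequence (1.4) is bounded, $x_{n+1}-x_n\to0$, $Sx_n\to0$, and all weak cluster points lie in $Z$. In particular, $Z\ne\emptyset$.*

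*Moreover, all these sequences converge strongly to one and the same point if and only if $Z$ is a single point and each sequence is relatively compact.*

*Proof* Since $S$ is bounded, (1.1) shows that $F$ is bounded on bounded sets. With the growth assumption, $F$ is bounded below. By (1.8), $F(x_n)$ is nonincreasing, so $\{x_n\}$ is bounded, and $\sum D(x_n,x_{n+1})<\infty$.

Lemma 1.1 gives $x_{n+1}-x_n\to0$, whence $\tau Sx_n=jx_n-jx_{n+1}\to0$. Weak cluster points exist by reflexivity and lie in $Z$ by demiclosedness.

If $Z$ is a single point and $\{x_n\}$ is relatively compact, that point is its only strong cluster point and hence its limit. Conversely, convergent sequences are relatively compact, and each $x_0\in Z$ generates a constant sequence. □

The growth assumption holds whenever $S$ is bounded, coercive and potential on all of $X$. Indeed, choose $R>0$ with $\rho\ge1$ on $[R,\infty)$, and put $m=\sup_{\|x\|\le R}\|Sx\|$. For a unit vector $e$ and $t\ge R$,
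$$F(te)-F(0)=\int_0^t\langle S(se),e\rangle\,ds\ge t-(m+1)R.\tag{2.1}$$

The process (1.4) cannot select a particular solution, because it leaves every solution fixed. We therefore add a vanishing term and consider
$$x_{n+1}=\Pi\big((1-\gamma_n)jx_n-\tau Sx_n\big),\qquad\gamma_n\in(0,1),\quad\gamma_n\to0,\quad\sum\gamma_n=\infty.\tag{2.2}$$
In terms of (1.3), this replaces $h(x_n)$ by $h(x_n)+\gamma_n/\tau$ and projects back to $C$.

This is the regularization of Tikhonov and Halpern [16]. The closest results we know are those of Xu [17], for convex potentials in Hilbert spaces, and of Nilsrakoo and Saejung [18], for relatively nonexpansive mappings in Banach spaces. In place of convexity we use the Minty type condition (2.3) below, familiar from Solodov and Svaiter [19]. It holds for every monotone mapping, and also for some others, such as $Sx=x+2\sin x$ on $\mathbb R$. The subsequence argument that ends the proof is in the spirit of Maingé [20].

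**Theorem 2.3** *Let $X$ be uniformly convex and uniformly smooth. Assume (H1)–(H3), $0<\tau<1/L$, $Z\ne\emptyset$, and*
$$\langle Sx,x-z\rangle\ge0,\qquad x\in C,\ z\in Z.\tag{2.3}$$
*Then $Z$ is closed and convex. For every $x_0\in C$, the sequence (2.2) converges strongly to the minimum norm element $\bar x$ of $Z$, and $\langle j\bar x,z-\bar x\rangle\ge0$ for all $z\in Z$.*

*Proof* The set
$$Z'=\{z\in C:\langle Sx,x-z\rangle\ge0\text{ for all }x\in C\}$$
is closed and convex, and it contains $Z$. If $z\in Z'$, then (1.1), applied to segments starting at $z$, shows that $z$ minimizes $F$ on $C$. So (1.8) gives $D(z,Gz)=0$, whence $Gz=z$ and $Sz=0$. Thus $Z=Z'$. The point $\bar x$ is the unique minimizer of $\varphi$ on $Z$, and the stated inequality is its optimality condition.

Normalize $F(\bar x)=0$, so that $F\ge0$. Put $c=(1-\tau L)/2$. Discarding finitely many terms, we may assume $\gamma_n\le c$. Define
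$$a_n=D(\bar x,x_n)+\tau F(x_n),\qquad b_n=D(\bar x,x_n)+\varphi(x_{n+1})+\frac{c}{\gamma_n}D(x_{n+1},x_n)-\varphi(\bar x).$$
By (1.7) with $z=\bar x$, and by (2.3),
$$0\le a_{n+1}\le a_n-\gamma_nb_n,\qquad b_n\ge-\varphi(\bar x).\tag{2.4}$$

*Claim. If $\limsup b_n\le0$ along an infinite set of indices, then $a_n\to0$ along that set.*

In proving the claim, we let $n$ run through that set. The first three terms of $b_n$ are nonnegative, so each is bounded. Thus $\{x_{n+1}\}$ is bounded and $D(x_{n+1},x_n)\to0$. By Lemma 1.1, $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$.

The points $w_n=Gx_n$ lie in $C$ and are bounded, and $x_{n+1}=\Pi(jw_n-\gamma_njx_n)$. Taking $w=w_n$ in (1.6) gives
$$D(w_n,x_{n+1})\le\langle jw_n-jx_{n+1},w_n-x_{n+1}\rangle\le\gamma_n\langle jx_n,w_n-x_{n+1}\rangle\to0.$$
Hence $w_n-x_{n+1}\to0$ by Lemma 1.1. It follows that $w_n-x_n\to0$ and $\tau Sx_n=jx_n-jw_n\to0$.

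By demiclosedness, every weak cluster point of $\{x_n\}$, and therefore of $\{x_{n+1}\}$, lies in $Z$. Weak lower semicontinuity of the norm gives $\liminf\varphi(x_{n+1})\ge\varphi(\bar x)$. Since
$$0\le D(\bar x,x_n)\le b_n+\varphi(\bar x)-\varphi(x_{n+1}),$$
we get $D(\bar x,x_n)\to0$, and so $x_n\to\bar x$. As $S$ is bounded, (1.1) gives $F(x_n)\to0$. This proves the claim.

Now fix $\varepsilon>0$. There are $\eta>0$ and $N$ such that $b_n\ge\eta$ whenever $n\ge N$ and $a_n>\varepsilon$. Otherwise we could find indices $n_k\uparrow\infty$ with $a_{n_k}>\varepsilon$ and $b_{n_k}<1/k$, contrary to the claim. Enlarge $N$ so that $\gamma_n\varphi(\bar x)\le\varepsilon$ for $n\ge N$. For such $n$, (2.4) gives
$$a_{n+1}\le a_n-\eta\gamma_n\quad\text{if }a_n>\varepsilon,\qquad\qquad a_{n+1}\le2\varepsilon\quad\text{if }a_n\le\varepsilon.$$
Since $\sum\gamma_n=\infty$, some $m\ge N$ has $a_m\le\varepsilon$. By induction, $a_n\le2\varepsilon$ for all $n\ge m$. Thus $a_n\to0$, and Lemma 1.1 yields $x_n\to\bar x$. □

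For generalized strictly pseudocontractive mappings on the whole space we obtain the following.

**Corollary 2.1** *Let $X$ be uniformly convex and uniformly smooth, and let $C=X$. Let $S:X\to X^*$ be demiclosed at $0$, coercive and potential. Suppose that (1.2) holds with $r_1\le a^p$ and $r_2\le b^p$, where $a>0$ and $0\le b<1$. Put $L=(a+b)/(1-b)$.*

(i) *If $0<\tau\le1/L$, the conclusions of Theorem 2.2 hold.*

(ii) *If $0<\tau<1/L$, (2.3) holds, and $\{\gamma_n\}$ is as in (2.2), then the process $jx_{n+1}=(1-\gamma_n)jx_n-\tau Sx_n$ converges strongly to the minimum norm zero of $S$.*

*Proof* By (1.2) and the triangle inequality,
$$\|Sx-Sy\|\le a\|jx-jy\|+b\big(\|jx-jy\|+\|Sx-Sy\|\big).$$
Hence $\|Sx-Sy\|\le L\|jx-jy\|$. So $S$ is bounded, and Lemma 1.3 gives (H2). Since $C=X$, (H3) holds and $\Pi=j^{-1}$. Now apply (2.1) and Theorem 2.2, and then Theorem 2.3. □

**Example 2.1** Condition (2.3) cannot be deleted from Theorem 2.3 or Corollary 2.1(ii). Let $X=C=\mathbb R$ and $p=2$, and put
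$$Sx=\begin{cases}x-1,&x\le3/2,\\2-x,&3/2\le x\le5/2,\\x-3,&x\ge5/2.\end{cases}$$
All other hypotheses hold with $L=1$ and $\tau=1/2$, and $Z=\{1,2,3\}$. Take $x_0=3$ and $\gamma_n\le1/10$. If $x_n\in[5/2,3]$, then
$$x_{n+1}=(\tfrac12-\gamma_n)x_n+\tfrac32\in[5/2,3].$$
So the sequence stays away from the minimum norm zero $1$.

**Remark 2.2** Uniform smoothness excludes no nontrivial case of Assertion A. Suppose $C$ has more than one point. If $p>2$, letting $y\to x$ in (1.5) gives $\alpha=\infty$, which is impossible. So $p=2$ and $\alpha=1$. The inequality for $j$, assumed on $X$, then gives
$$\varphi(x+y)+\varphi(x-y)-2\varphi(x)=\int_0^1\langle j(x+ty)-j(x-ty),y\rangle\,dt\ge\|y\|^2.$$
This is one half of the parallelogram law, and substituting $(x+y,x-y)$ for $(x,y)$ gives the other. Thus $X$ is a Hilbert space.

In that case, the proof in [1] uses (1.2) only to obtain a Lipschitz bound for $S$ with constant $\lambda'M$. Such a bound implies (H2) with $L=\lambda'M$. It is derived in [1] with $h$ frozen, and we do not claim that it follows from the hypotheses of Assertion A when $h$ varies.

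## 3 Application to nonlinear pseudomonotone equations

Consider the equation
$$Ax=f,\qquad f\in X^*,\tag{3.1}$$
where $A$ is pseudomonotone, coercive and potential, and
$$\|Ax-Ay\|\le\|jx-jy\|.\tag{3.2}$$
Theorem 3.1 of [1] asserts that the process
$$jx_{n+1}=jx_n-\tau(Ax_n-f),\tag{3.3}$$
with $\tau=\min\{1,1/M\}$, converges strongly to the minimum norm solution whenever $\sum h(x_n)=\infty$.

This too is false. Take $p=2$ and orthonormal vectors $e,e'$ in a Hilbert space, for instance $W_0^{1,2}(\Omega)$. Put
$$K=\{e+te':|t|\le1\},\qquad C=\{e+te':|t|\le2\},\qquad A=I-P_K,\qquad f=0.$$
The mapping $A$ is coercive, potential and nonexpansive. Being also monotone, it is pseudomonotone. We have $h\equiv1$ on $C$. For every $\tau$, the sequence starting at $e+e'$ is constant, whereas the minimum norm solution is $e$.

A correct version is the following.

**Theorem 3.1** *Let $X$ be uniformly convex and uniformly smooth. Let $A:X\to X^*$ be pseudomonotone, coercive and potential, and let (3.2) hold on $X$. Then (3.1) has a solution, and the following hold for every $x_0\in X$.*

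(i) *If $0<\tau\le1$, the sequence (3.3) is bounded, $Ax_n\to f$, and every weak cluster point solves (3.1).*

(ii) *Suppose that $\langle Ax-f,x-z\rangle\ge0$ for every $x\in X$ and every solution $z$, as is the case when $A$ is monotone. If $0<\tau<1$ and $\{\gamma_n\}$ is as in (2.2), then the process*
$$jx_{n+1}=(1-\gamma_n)jx_n-\tau(Ax_n-f)$$
*converges strongly to the minimum norm solution of (3.1).*

*Proof* The mapping $Sx=Ax-f$ is coercive and potential, and it satisfies (1.2) with $r_1=1$ and $r_2=0$.

Suppose that $u_n\rightharpoonup u$ and $Au_n\to f$. Then $\langle Au_n,u_n-u\rangle\to0$, so pseudomonotonicity gives
$$\langle f,u-y\rangle\ge\langle Au,u-y\rangle,\qquad y\in X.$$
Hence $Au=f$, and $S$ is demiclosed at $0$. Corollary 2.1 applies with $a=1$ and $b=0$. □

## 4 Conclusion

The main theorem of [1] fails in two independent ways, even for monotone mappings in Hilbert spaces: the limit need not have minimum norm, and the convergence need not be strong.

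In uniformly convex and uniformly smooth spaces, under (H1)–(H3) and the stated bounds on the step, the single inequality (1.7) yields two substitutes. If the potential is coercive, the weak cluster points of the original process are solutions. If solutions exist and satisfy (2.3), the regularized process (2.2) converges strongly to the one of minimum norm.
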